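# Risk-Averse Mean-Field Games over Long Horizons: Cycles, Universality, and Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field risk-averse quantal response equilibrium (MF-RQE) of Jeloka, Guan and Tsiotras protects agents against an unknown initial population distribution by applying a risk measure afresh at every time step. We ask whether this equilibrium settles into stationary behavior as the horizon grows. We study repeated affine congestion games with two possible initial distributions, where risk-neutral agents have a unique equilibrium and repeat it every day. With two classes of agents and mild risk aversion, the MF-RQE settles under a nondegeneracy condition. With three classes it can oscillate forever, and its cost per day need not converge. With many classes it can follow any prescribed dynamical system to any accuracy. This holds at every temperature, for arbitrarily weak risk aversion and arbitrarily close initial distributions, in games whose MF-RQE is unique and is found by fixed-point iteration. As a consequence, the equilibrium can be chaotic: a change in the prior that is exponentially small in the horizon can reverse the agents' decisions.

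## 1 Introduction

Mean-field games (MFGs) describe large populations through a representative agent and a population distribution [Lasry and Lions, 2007]. When agents are averse to crowds and the model does not change over time, long games typically have the *turnpike property*: the equilibrium is nearly stationary away from the two ends of the horizon [Gomes et al., 2010; Cardaliaguet et al., 2012]. A modeler then does not need to know the horizon precisely.

Jeloka et al. [2026a] introduced the MF-RQE for agents who know only a prior over a finite set of initial distributions. At each time and state, an agent evaluates its remaining reward under every initial distribution, applies a risk measure to these values, and responds with bounded rationality. Their results on existence and computation concern a fixed horizon.

This leaves a natural question: *what does the MF-RQE do when the horizon is long?* Differences between scenarios accumulate over time, so one might expect agents to identify a least favorable prior and settle on a stationary response to it. We show that this can fail even in monotone potential games. Which scenario is worse for one class of agents depends on how the other classes hedge, and this feedback can produce arbitrary dynamics.

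The paper makes four contributions: 1) an exact description of the MF-RQE of a repeated congestion game as a multiplicative-weights recursion that runs backward in time; 2) a convergence theorem for two classes, and an explicit three-class game with no turnpike and no long-run average cost; 3) a universality theorem, which realizes any continuous vector field approximately in the unique MF-RQE of a congestion game; 4) a proof that this equilibrium can be chaotic and exponentially sensitive to the prior.

## 2 Related Work

**Long Horizons in MFGs.** Turnpike theorems hold for monotone games under ergodicity assumptions [Gomes et al., 2010; Cardaliaguet et al., 2012] and survive mild violations of monotonicity [Cirant and Porretta, 2021]. The closest negative results drop monotonicity. Cirant [2019] finds oscillating equilibria that coexist with a stationary one, and Masoero [2019] obtains non-stationary long-run behavior from a non-convex potential. In our games the potential is convex and the non-stationary equilibrium is the only one.

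**Risk and Uncertain Initial Distributions.** The MF-RQE builds on the finite-player concept of Mazumdar et al. [2025]. Bertucci [2022] studies risk-neutral players with a prior on the population. Delarue and Lavigne [2026] and Jeloka et al. [2026b] treat other forms of robustness at a fixed horizon. Reapplying a static robust criterion is known to be time inconsistent [Epstein and Schneider, 2003], and an MF-RQE policy is a consistent plan in the sense of Strotz [1955]. We know of no earlier study of its long-horizon behavior.

**Complex Dynamics in Games.** Universality theorems go back to Smale [1976] for competing species and Boldrin and Montrucchio [1986] for heavily discounted optimal growth. Andrade et al. [2021] prove one for replicator learning in general matrix games. Multiplicative-weights learning can be chaotic in congestion games when the step size is large [Palaiopanos et al., 2017], and Metaxas and Sapsis [2026] study chaos in risk-sensitive learning. These learning results describe play out of equilibrium. Our results describe the equilibrium itself, without discounting and with arbitrarily small steps. Cycles of backward induction in general-sum Markov games were exhibited by Zinkevich et al. [2005].

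Our proofs borrow three ideas: simulating a flow with a neural network [Funahashi and Nakamura, 1993], divergent time averages near a heteroclinic cycle [Gaunersdorfer, 1992], and topological horseshoes [Kennedy and Yorke, 2001].

## 3 Notation

We identify the signs $\pm$ with $\pm1$. The sup norm and its operator norm are written $\|\cdot\|$, and the Euclidean norm is written $|\cdot|$. Scalar functions act on vectors coordinatewise, and $\mathbf 1$ is the all-ones vector. The distance between policies is $d_\Pi(\pi,\pi')=\max_{t,x}\mathrm d_{\rm TV}(\pi_t(\cdot|x),\pi'_t(\cdot|x))$.

## 4 Problem Formulation

### 4.1 MF-RQE

We use the model of Jeloka et al. [2026a] with their KL penalty and entropy regularizer $\nu(\sigma)=\sum_u\sigma(u)\log\sigma(u)$. States and actions are finite, and $t\in\{0,\dots,T-1\}$. There are two initial distributions $\mu_0^+$ and $\mu_0^-$, called *scenarios*, with prior probabilities $w^+=w\in(0,1)$ and $w^-=1-w$.

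A Markov policy $\pi$ generates one mean-field flow $\mu^s$ from each $\mu_0^s$. Let $Q^\pi_{\mu^s,t}(x,u)$ be the expected reward from time $t$ onward of taking action $u$ at state $x$ and then following $\pi$, against the flow $\mu^s$.

**Definition 1** (MF-RQE [Jeloka et al., 2026a]). Fix a temperature $\alpha>0$ and a risk aversion $\tau>0$. A policy $\pi$, with the flows it generates, is an MF-RQE if for all $t$ and $x$,
$$
\pi_t(\cdot|x)=\arg\min_{\sigma}\ \frac1\tau\log\sum_{s=\pm}w^s\exp\Big(-\tau\sum_u\sigma(u)Q^\pi_{\mu^s,t}(x,u)\Big)+\alpha\nu(\sigma).\tag{1}
$$

Fixed-point iteration (FPI) alternates between generating the flows of the current policy and solving (1) backward in time with those flows frozen.

### 4.2 Commuting Games

**Motivating Example.** A city has two competing estimates of how many commuters live in each district. Every morning, each commuter picks one of two routes. Roads, tolls and demand stay the same from day to day.

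**Definition 2** (Commuting game). There are finitely many *classes* $i$ and *roads* $e$. Road $e$ has latency $\ell_e y$ at load $y$, where $\ell_e\ge0$. Class $i$ has two *routes* $(i,+)$ and $(i,-)$. Each route $x$ is a set of roads with a toll $b(x)\ge0$, and it costs
$$
c(x,\mu)=b(x)+\sum_{y}M_{xy}\,\mu(y),\qquad M_{xy}=\sum_{e\in x\cap y}\ell_e .
$$
The states are the routes and one home state per class. Action $u\in\{+,-\}$ takes an agent from home $i$ to route $(i,u)$, and every action takes it from there back home. The reward is $0$ at home and $-c(x,\mu)$ on route $x$. In scenario $s$, a mass $m_i^s>0$ starts at home $i$, with $\sum_i m_i^s=1$. The horizon is $T=2N$, which we call $N$ *days*.

A class is *passive* if its two routes have the same roads and toll. We then treat them as one route.

The matrix $M$ is positive semidefinite. A commuting game is therefore a Lasry–Lions monotone game with a convex quadratic potential. It is time-homogeneous, its dynamics do not depend on the mean field, and it satisfies the Lipschitz assumption of Jeloka et al. [2026a].

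A day's behavior is a *profile* $p$, in which class $i$ takes route $u$ with probability $(1+up_i)/2$. In scenario $s$ it produces the distribution $\mu^s_p(i,u)=m_i^s(1+up_i)/2$. There are unique affine functions $\bar c_i,a_i,\kappa_i,g_i$ such that
$$
c\big((i,u),\mu_p^s\big)=\bar c_i(p)-u\,a_i(p)-us\,\kappa_i(p)+s\,g_i(p).\tag{2}
$$
We set $v_i(p)=g_i(p)-\kappa_i(p)p_i$. This is half the difference between the expected daily costs of class $i$ in the two scenarios.

## 5 MF-RQE over Long Horizons

Let $p^n$ be the profile played when $n$ days remain, and let $C_i^{s,n}$ be the expected cost of those days to class $i$ in scenario $s$. Define
$$
\lambda=\tfrac12\log\frac{w}{1-w},\qquad z_i^n=\lambda+\frac\tau2\big(C_i^{+,n}-C_i^{-,n}\big).
$$

**Proposition 1.** *The MF-RQE of the $N$-day game correspond one-to-one to the solutions of*
$$
z^0=\lambda\mathbf 1,\qquad z^n=z^{n-1}+\tau v(p^n),\qquad \alpha\operatorname{artanh}p_i^n=a_i(p^n)+\kappa_i(p^n)\tanh z_i^n\qquad(1\le n\le N).\tag{3}
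$$

Class $i$ thus acts as if scenario $+$ had probability $(1+\tanh z_i^n)/2$. These probabilities follow an implicit multiplicative-weights update with step size $\tau$, run backward in time.

The recursion does not involve $N$. If the MF-RQE is unique for every horizon, there is a single sequence $(p^n)$, and the $N$-day equilibrium plays $p^N,\dots,p^1$ in that order. We say that the MF-RQE *settles* if $p^n$ converges. In that case the turnpike property holds and $C_i^{s,N}/N$ converges.

For risk-neutral agents ($\tau=0$), $z^n$ is constant. Every $p^n$ is then the logit equilibrium of the one-day game with masses $wm^++(1-w)m^-$, which is the unique minimizer of a strictly convex potential [Fisk, 1980]. All the time dependence below is therefore caused by risk aversion.

**Two Classes.** Monotonicity forces one linear combination of the $z_i^n$ to increase. With two classes, this is enough for convergence.

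**Theorem 1.** *Consider a commuting game with two classes in which $M\mu_p^+\ne M\mu_p^-$ for every profile $p$. For each $\alpha>0$ there is $\tau_0>0$ such that, for all $\tau\in(0,\tau_0]$ and all priors, the MF-RQE is unique for every horizon and settles.*

The hypothesis says that the two scenarios never produce identical costs. It holds, for instance, if $\mu_0^+\ne\mu_0^-$ and each route of class 1 has a road of positive slope that no other route uses.

**Three Classes.** Adding one passive class changes the answer. Let classes 1 and 2 each have mass $\frac13+s\delta$, where $0<\delta\le\frac1{100}$. Let a passive class with route $0$ have mass $\frac13-2s\delta$. The roads are given in Table 1. The only tolls are $\frac{25}3$ on route $1-$ and $\frac{13}3$ on route $2-$.

*Table 1: The eight roads of the three-class game.*

| Used by | 1+, 2+, 2−, 0 | 1+, 1−, 2− | 1+ | 1+, 0 | 1− | 1−, 0 | 2+ | 2+, 0 |
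|---|---|---|---|---|---|---|---|---|
| Slope $\ell_e$ | 4 | 4 | 11 | 9 | 2 | 2 | 17 | 7 |

If the scenario $s$ were known, classes 1 and 2 would both play $p_i=sP^s$ every day, where $P^s>0$ solves $\alpha\operatorname{artanh}P^s+7(\frac13+s\delta)P^s=4\delta$.

**Theorem 2.** *In the three-class game, let $\alpha>0$, $0<\tau\le1/(10\delta^2)$ and $w\ne\frac12$. The MF-RQE is unique for every horizon. For $i=1,2$,*
$$
\limsup_{n}p_i^n=P^+,\qquad\liminf_n p_i^n=-P^-,
$$
$$
\liminf_N\frac{C_i^{+,N}-C_i^{-,N}}N<0<\limsup_N\frac{C_i^{+,N}-C_i^{-,N}}N .
$$

Each of the two classes alternates forever between the equilibria of the two scenarios. Its cost per day has no limit in at least one scenario, so no single profile approximates the equilibrium on all but a vanishing fraction of days. With $\delta=\frac1{100}$, the theorem covers every temperature and every $\tau\le1000$.

The first two roads in Table 1 drive the cycle. Each is optional for one of the two classes and unavoidable for the other. An unavoidable road has no effect on a risk-neutral agent's choice, but it changes which scenario a risk-averse agent fears.

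## 6 Universality of MF-RQE

The oscillation in Theorem 2 is regular and has small amplitude. With more classes, neither restriction remains. Let $\psi(z)=\tanh(4\tanh z)$, a diffeomorphism from $\mathbb R$ onto an interval containing $[-0.999,0.999]$.

**Theorem 3.** *Let $X:\mathbb R^d\to\mathbb R^d$ be continuous, let $\mathcal K\subset\mathbb R^d$ be compact, and let $\alpha,\bar\tau>0$ and $\eta\in(0,1)$. There exist $h\in(0,\eta/\bar\tau]$ and a commuting game with the following properties. Every class satisfies $|m_i^+/m_i^--1|\le\eta$. There are $d$ disjoint groups of classes, each of mass at least $(1-\eta)/d$. For every $\tau\in(0,\bar\tau]$ and every prior:*

*i) For every horizon the MF-RQE is unique, and FPI converges to it from every initial policy. The map $\lambda\mapsto(p^n,z^n)$ is $\Gamma e^{\Gamma\tau n}$-Lipschitz, with $\Gamma$ independent of $\tau$ and $n$.*

*ii) Classes in the same group share their values of $p_i^n$ and $z_i^n$. The vectors $\mathbf p^n,\mathbf z^n\in\mathbb R^d$ of these values satisfy, for all $n\ge1$,*
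$$
\|\mathbf p^n-\psi(\mathbf z^n)\|\le\eta,\qquad\|\mathbf z^n-\mathbf z^{n-1}\|\le\eta,
$$
$$
\Big\|\frac{\mathbf z^n-\mathbf z^{n-1}}{h\tau}-X(\mathbf z^{n-1})\Big\|\le\eta\quad\text{whenever }\mathbf z^{n-1}\in\mathcal K .
$$

In the coordinates given by $\psi$, the route choices of almost the whole population follow $\dot{\mathbf z}=X(\mathbf z)$ backward from the last day. The error in the velocity is at most $\eta$, uniformly in the horizon. One game serves all $\tau\le\bar\tau$, so weaker risk aversion only slows the motion down.

Choosing a field with a horseshoe gives the following exact statements.

**Theorem 4.** *For all $\alpha,\bar\tau>0$ there exist $h>0$ and a commuting game satisfying Theorem 3 i), with a group of mass at least $\frac15$ that plays a common value $\mathbf p_1^n$, such that the following hold for every $\tau\in(0,\bar\tau]$. Let $B=1/(h\tau)$.*

*i) For every sequence of signs $\omega_1,\omega_2,\dots$ there are a prior $w\in[0.01,0.99]$ and real numbers $0=n_0<n_1<\cdots$, with $|n_k-n_{k-1}-B|\le B/100$, such that*
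$$
\omega_k\,\mathbf p_1^n\ge0.99\qquad\text{for all }k\ge1\text{ and all positive integers }n\in[n_{k-1},\,n_k-B/50].
$$

*ii) For every $N$ there are $2^{\lfloor h\tau N/3\rfloor}$ priors in $[0.01,0.99]$ whose $N$-day MF-RQE are pairwise at distance $d_\Pi\ge0.99$.*

By i), one fixed game spells out every binary sequence as the prior varies. By ii), for large $\tau N$ there are two priors within $e^{-\Omega(\tau N)}$ of each other that send almost all of the group along opposite routes on the same day. The Lipschitz bound in Theorem 3 i) shows that $\tau N$ is the correct order of this exponent.

**Remark 1.** The time dependence comes from reapplying the risk measure. Suppose that each class applied it once, to its total cost, and added the regularizers of all days. Against a constant profile, this objective is strictly convex and symmetric in the days, so its minimizer is constant. Brouwer's theorem then gives a constant equilibrium for every horizon.

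**Remark 2.** The mechanism also needs the population to remember its initial distribution. Suppose that the dynamics do not depend on the mean field and that any two transition laws are within $\gamma<1$ in total variation. Then $\mathrm d_{\rm TV}(\mu_t^+,\mu_t^-)\le\gamma^t$. For $L_r$-Lipschitz rewards, the two $Q$-functions in (1) differ by at most $L_r\gamma^t/(1-\gamma)$, so the risk term matters only near $t=0$.

## 7 Conclusions and Future Work

Monotonicity, a convex potential, uniqueness and convergence of FPI together do not make the MF-RQE stable over long horizons. With two scenarios and mild risk aversion, it settles in nondegenerate two-class commuting games, can cycle with three classes, and is universal with many.

The games in Theorems 3 and 4 have many classes and steep latencies. We do not claim that they are typical, or that the chaotic priors have positive measure. Our agents, like those of Jeloka et al. [2026a], do not infer the scenario from the costs they incur. It remains open how many classes chaos requires, and how much noisy feedback on the mean field restores a turnpike.

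## Appendix A: Proof of Proposition 1

Write $\nu(p)$ for the regularizer of the distribution $\big(\frac{1+p}2,\frac{1-p}2\big)$, so that $\nu'(p)=\operatorname{artanh}p$.

**Lemma 1.** *For real $a,\kappa,g,z$, the function*
$$
p\mapsto-ap+\tfrac1\tau\log\cosh\big(z+\tau(g-\kappa p)\big)+\alpha\nu(p)\tag{A.1}
$$
*has a unique minimizer $\mathcal R(a,\kappa,g;z)$ on $[-1,1]$. It is the unique solution of $\alpha\operatorname{artanh}p=a+\kappa\tanh(z+\tau(g-\kappa p))$. The map $\mathcal R$ is smooth, and*
$$
|\partial_a\mathcal R|\le\frac1\alpha,\qquad|\partial_\kappa\mathcal R|\le\frac{1+\tau|\kappa|}\alpha,\qquad|\partial_g\mathcal R|\le\frac{\tau|\kappa|}{\alpha+\tau\kappa^2},\qquad|\partial_z\mathcal R|\le\frac{|\kappa|}\alpha .
$$

*Proof.* The function is strictly convex and its derivative tends to $\pm\infty$ at $\pm1$. This gives the first two claims. Put $\theta=\tanh(z+\tau(g-\kappa p))$ and $\sigma=1-\theta^2\in(0,1]$. Implicit differentiation gives
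$$
\Big(\frac\alpha{1-p^2}+\tau\kappa^2\sigma\Big)dp=da+(\theta-\tau\kappa\sigma p)\,d\kappa+\tau\kappa\sigma\,dg+\kappa\sigma\,dz,
$$
and the bounds follow. ∎

*Proof of Proposition 1.* The population is at home at even times and on the routes at odd times. On a route the action is irrelevant, so (1) prescribes the uniform distribution. An agent at home at an odd time meets only empty roads, so (1) determines its policy independently of the population's choices. These entries of the policy do not affect the flows.

Consider an agent of class $i$ at home at time $T-2n$, and let $p$ be the mean of its own action. By (2), its remaining cost in scenario $s$ is
$$
\bar c_i-a_ip+s(g_i-\kappa_ip)+C_i^{s,n-1},
$$
with coefficients evaluated at $p^n$. As a function of $s$, the weight $w^s\exp(\tau C_i^{s,n-1})$ is proportional to $\exp(sz_i^{n-1})$. Up to a constant, the objective in (1) is therefore (A.1) with $z=z_i^{n-1}$. The equilibrium condition is
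$$
p^n=\Phi_{z^{n-1}}(p^n),\qquad\text{where}\quad\Phi_z(p)_i=\mathcal R\big(a_i(p),\kappa_i(p),g_i(p);z_i\big).\tag{A.2}
$$
The definition of $z^n$ gives $z^n=z^{n-1}+\tau v(p^n)$. By Lemma 1, these two equations are equivalent to (3). ∎

## Appendix B: Proof of Theorem 1

**Step 1: A monotone direction.** The hypothesis implies $\mu_0^+\neq\mu_0^-$. Label the classes so that $m_1^s=m_1+s\delta$ and $m_2^s=m_2-s\delta$ with $\delta>0$. For $\Delta=\mu_p^+-\mu_p^-$, the definition of $v$ gives
$$
4\delta\,\big(v_1(p)-v_2(p)\big)=\Delta^{\mathsf T}M\Delta .
$$
This is positive because $M$ is positive semidefinite and $M\Delta\ne0$. By compactness, $v_1-v_2\ge\gamma$ for some $\gamma>0$. Every solution of (3) therefore satisfies
$$
z_1^n-z_2^n\ge\tau\gamma n.\tag{B.1}
$$

**Step 2: Uniqueness.** Let $\Theta=\{\theta:1\ge\theta_1\ge\theta_2\ge-1\}$. For $\theta\in\Theta$, consider the equations
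$$
\alpha\operatorname{artanh}p_i=a_i(p)+\theta_i\kappa_i(p),\qquad i=1,2.
$$
They have a solution by Brouwer's theorem. The linear part of the right side is $-Kp$, where
$$
K_{ij}=G_{ij}\,m_j(\theta_i),\qquad G_{ij}=\tfrac14\sum_{u,u'}uu'M_{(i,u),(j,u')},
$$
with $m_1(t)=m_1+t\delta$ and $m_2(t)=m_2-t\delta$.

The matrix $G$ is positive semidefinite. Moreover, $m_1(\theta_1)\ge m_1(\theta_2)>0$ and $m_2(\theta_2)\ge m_2(\theta_1)>0$. Hence $K$ has nonnegative diagonal and nonnegative determinant, and $D+K$ is invertible for every positive diagonal matrix $D$.

By the mean value theorem, the difference of two solutions lies in the kernel of such a matrix. The solution $p(\theta)$ is thus unique. The Jacobian of the equations has the same form, so the implicit function theorem shows that $p(\theta)$ agrees with a real-analytic function near each point of $\Theta$. In particular, $Y(\theta)=v(p(\theta))$ is $\Lambda$-Lipschitz on $\Theta$ for some $\Lambda>0$.

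Let $\tau\le\tau_0=1/(2\Lambda)$. The map $z\mapsto z^{n-1}+\tau Y(\tanh z)$ is a contraction of the half-plane $\{z_1\ge z_2\}$ into itself. Together with (B.1), this shows that (3) has exactly one solution.

**Step 3: One coordinate saturates.** Let $Y^*=Y(1,-1)$. Since $Y_1^*>Y_2^*$, either $Y_1^*>0$ or $Y_2^*<0$. Exchanging the labels of both the classes and the scenarios swaps these cases, so assume $Y_1^*>0$. Choose $R>0$ such that $Y_1(\tanh z)\ge Y_1^*/2$ whenever $z_1\ge R$ and $z_2\le-R$. Let $J$ bound the steps $\|z^n-z^{n-1}\|$.

If $z_1^n$ is bounded above, then $z_2^n\to-\infty$ at a linear rate by (B.1). Otherwise, pick $n_0$ such that both $z_1^{n_0}$ and $\tau\gamma n_0/2$ are at least $R+J$. Suppose that $n>n_0$ and $z_1^{n-1}\ge R+J$. Then $z_1^n\ge R$, and by (B.1) either $z_1^n\ge\tau\gamma n/2$ or $z_2^n\le-R$. Hence
$$
z_1^n\ge\min\{\tau\gamma n/2,\ z_1^{n-1}+\tau Y_1^*/2\}.
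$$
By induction, $z_1^n\to+\infty$ at a linear rate.

**Step 4: The other coordinate converges.** By Step 3, either $\tanh z_1^n\to1$ or $\tanh z_2^n\to-1$ exponentially fast. The other coordinate, which we call $\zeta^n$, satisfies
$$
\zeta^n-\tau y(\zeta^n)=\zeta^{n-1}+e_n,\qquad\sum_n|e_n|<\infty .
$$
Here $y(\zeta)$ is $Y_2(1,\tanh\zeta)$ or $Y_1(\tanh\zeta,-1)$, respectively. The function $y$ is real-analytic on $\mathbb R$, and $\zeta\mapsto\zeta-\tau y(\zeta)$ is increasing.

Suppose that $\liminf\zeta^n<\xi<\limsup\zeta^n$. Infinitely often $\zeta^{n-1}\le\xi\le\zeta^n$, and then $\xi-\tau y(\xi)\le\xi+e_n$. Hence $y(\xi)\ge0$. Downward crossings give $y(\xi)\le0$ in the same way. So $y$ vanishes on an interval, and therefore everywhere. The increments of $\zeta^n$ are then summable, a contradiction.

Thus $\tanh z^n$ converges, and so does $p^n=p(\tanh z^n)$. ∎

## Appendix C: Proof of Theorem 2

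**Step 1: The recursion.** Order the routes as $1+,1-,2+,2-,0$. The first four rows of $M$ are
$$
\begin{pmatrix}28&4&4&8&13\\4&8&0&4&2\\4&0&28&4&11\\8&4&4&8&4\end{pmatrix}.
$$
Including the tolls, we obtain
$$
c\big((1,u),\mu_p^s\big)=\tfrac{35}3-4us\delta+(\tfrac13+s\delta)\big((5+7u)p_1-2p_2\big),
$$
$$
c\big((2,u),\mu_p^s\big)=\tfrac{29}3-4us\delta+(\tfrac13+s\delta)\big((5+7u)p_2+2p_1\big).
$$
The passive class always plays $p_0=0$ and can be ignored. For classes 1 and 2, (3) reads
$$
\alpha\operatorname{artanh}p_i^n+7\big(\tfrac13+\delta\tanh z_i^n\big)p_i^n=4\delta\tanh z_i^n,\qquad z^n=z^{n-1}+\tau\delta\,Y(p^n),
$$
where
$$
Y(p)=\big((1+7p_1)p_1-2p_2,\ \ 2p_1+(1+7p_2)p_2\big).
$$

The first equation determines $p_i^n=\phi(z_i^n)$, where $\phi(0)=0$ and $7|\phi|\le4\delta/(\frac13-\delta)<\frac18$. Implicit differentiation gives
$$
0<\phi'\le\frac{\delta(4+\frac18)}{7(\frac13-\delta)}\le2\delta .
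$$
The limits of $\phi$ at $\pm\infty$ are $\pm P^\pm$. Comparing their defining equations gives $P^+\le P^-$, and then $(\frac13-\delta)P^-\le(\frac13+\delta)P^+$. Thus $P^-\le1.1P^+$.

On the square $7\|p\|\le\frac18$, the Jacobian of $Y$ has Euclidean norm at most $\sqrt5+\frac14<\frac52$. On this square we therefore have
$$
|Y(p)|\le\tfrac52|p|,\qquad p\cdot Y(p)\ge\tfrac78|p|^2 .
$$
The map $z\mapsto z^{n-1}+\tau\delta Y(\phi(z))$ has Lipschitz constant at most $5\tau\delta^2\le\frac12$. Hence (3) has exactly one solution.

**Step 2: The orbit moves outward.** Let $E(z)=\sum_{i=1}^2\int_0^{z_i}\phi$. Its gradient $\phi(z)$ is $2\delta$-Lipschitz. Expanding around $z^n$ gives
$$
E(z^n)-E(z^{n-1})\ge\tau\delta\,p^n\cdot Y(p^n)-\tau^2\delta^3|Y(p^n)|^2\ge\tau\delta\big(\tfrac78-\tfrac58\big)|p^n|^2 .
$$
Since $w\ne\frac12$, we have $E(z^n)\ge E(z^0)>0$. So $z^n$, and hence $p^n$, stays away from the origin, and $E(z^n)$ grows at least linearly. Since $E(z)\le2\|z\|$, there is $\gamma>0$ with $\|z^n\|\ge\gamma n$ for all $n$.

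**Step 3: The orbit rotates.** Choose $R>0$ such that $|\phi(t)|\ge0.9P^+$ for $|t|\ge R$. Because $2(0.9)-\frac98(1.1)>\frac12$, the field $Y=Y(\phi(z))$ satisfies the following bounds.

| Region | East: $z_1\ge R$ | North: $z_2\ge R$ | West: $z_1\le-R$ | South: $z_2\le-R$ |
|---|---|---|---|---|
| Bound | $Y_2\ge P^+/2$ | $Y_1\le-P^+/2$ | $Y_2\le-P^+/2$ | $Y_1\ge P^+/2$ |

Let $J$ bound the steps, and consider only $n$ with $\gamma n>R+J$. Each such $z^n$ lies in at least one region.

Suppose that the orbit is in the East. If it stayed there forever, then $z_2^n\to\infty$. It would then also remain in the North, where $z_1^n$ decreases at a fixed rate, a contradiction.

So the orbit leaves the East at some step $n$. At that step $|z_1^n|\le R+J$, and hence $|z_2^n|=\|z^n\|\ge\gamma n$. Since $z_1$ has just decreased, $z^n$ is not in the South. Therefore $z_2^n\ge\gamma n$, and the orbit is in the North.

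The table is invariant under quarter turns, so the same argument carries the orbit to the West, the South and the East in turn. Each of $\pm z_1^n$ and $\pm z_2^n$ is thus at least $\gamma n$ infinitely often. The claims follow from $p_i^n=\phi(z_i^n)$ and $C_i^{+,n}-C_i^{-,n}=2(z_i^n-\lambda)/\tau$. ∎

## Appendix D: Proof of Theorem 3

We first show that a large family of affine costs can be built from roads.

**Lemma 2.** *Let finitely many types $i$ have weights $m_i>0$, and let $\epsilon\in(0,1)$ satisfy $(1+\epsilon)\sum_im_i<1$. Let $G$ be a symmetric positive definite matrix and $H$ any matrix, both indexed by types. Let $e^s(i,u)$ be arbitrary real numbers.*

*There are constants $c_0$ and $D(i,u)\ge0$ such that, for every $L\ge1$, some commuting game has the following form. It has one passive class, and classes $(i,l)$ for $1\le l\le L$, with masses $(1+s\epsilon)m_i/L$. Route $u$ of class $(i,l)$ costs*
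$$
c_0+e^s(i,u)+(1+s\epsilon)\sum_j(uG_{ij}+H_{ij})\,m_j\bar p_j+D(i,u)\,\mu_p^s(i,l,u),\tag{D.1}
$$
*where $\bar p_j=\frac1L\sum_lp_{j,l}$.*

*Proof.* We define a symmetric matrix $\tilde M$ indexed by the pairs $(i,u)$ and the passive route $0$. First set
$$
\tilde M_{(i,u),(j,u')}=uu'G_{ij}+u'H_{ij}+uH_{ji}+\Lambda\,\mathbb 1_{i=j}.
$$
In the coordinates $P_i=\xi(i,+)-\xi(i,-)$ and $U_i=\xi(i,+)+\xi(i,-)$, the quadratic form of this block is $P^{\mathsf T}GP+2U^{\mathsf T}HP+\Lambda|U|^2$. Choose $\Lambda$ large enough to make it positive definite.

Write $m_j^s=(1+s\epsilon)m_j$ and $m_0^s=1-\sum_jm_j^s$. Applying row $(i,u)$ of $\tilde M$ to the distribution $\mu_p^s$ summed over $l$ gives
$$
\sum_j(uG_{ij}+H_{ij})m_j^s\bar p_j+\Big[u\sum_jH_{ji}m_j^s+\Lambda m_i^s+\tilde M_{(i,u),0}\,m_0^s\Big].
$$
Since $m_0^+\ne m_0^-$, we can choose $\tilde M_{(i,u),0}$ and a real toll $b(i,u)$ so that the bracket plus the toll equals $e^s(i,u)$ for both $s$. Then choose $\tilde M_{00}$ large enough to make $\tilde M$ positive definite.

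Write $\tilde M=\sum_r\xi_r\xi_r^{\mathsf T}$ and take $A>\max_r\|\xi_r\|$. The vectors $\varphi=(A\mathbf 1\pm\xi_r)/(2A)$ have entries in $[0,1]$. Summing over $r$ and both signs gives
$$
2A^2\sum_\varphi\varphi\varphi^{\mathsf T}=\tilde M+c_1\mathbf 1\mathbf 1^{\mathsf T}
$$
for a constant $c_1$.

For each $\varphi$, form a random set of routes by including $(i,l,u)$ with probability $\varphi(i,u)$ and route $0$ with probability $\varphi(0)$, independently. For each possible outcome, create a road used by exactly those routes, with slope $2A^2$ times the probability of that outcome.

For two distinct routes, the resulting entry of $M$ is the corresponding entry of $\tilde M$ plus $c_1$. The diagonal entry at $(i,l,u)$ has the additional term
$$
D(i,u)=2A^2\sum_\varphi\varphi(i,u)\big(1-\varphi(i,u)\big),
$$
which does not depend on $L$. The total mass is one, so $c_1$ adds a constant to every cost. Adding a common constant to the tolls makes them nonnegative. This gives (D.1). ∎

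*Proof of Theorem 3.*

**Step 1: The game.** Maps of the form $F(p)=W\tanh(Sp+\beta)$ are uniformly dense among continuous maps on any compact subset of $\mathbb R^d$ [Cybenko, 1989]. Apply this to $X\circ\psi^{-1}$ on $\psi(\mathcal K)$. We obtain $k\ge1$, $W\in\mathbb R^{d\times k}$, $S\in\mathbb R^{k\times d}$ and $\beta\in\mathbb R^k$ such that
$$
\|F(\psi(\mathbf z))-X(\mathbf z)\|\le\eta/2\qquad\text{for all }\mathbf z\in\mathcal K.\tag{D.2}
$$
Let $h>0$ be small, and put $\epsilon=h^2$ and $m=(1-\eta/2)/d$. Constants in $O(\cdot)$ below depend only on $\alpha,\bar\tau,W,S,\beta$.

We use $d$ *leader* types of weight $m$ and $k$ *relay* types of weight $m\epsilon^2$. The leaders will carry the state of the dynamical system, and the relays will evaluate the hidden layer of $F$. Let $\mathsf m$ be the diagonal matrix of weights, with the leaders first. Apply Lemma 2 with
$$
G=\frac1m\begin{pmatrix}\epsilon I&-\alpha S^{\mathsf T}\\-\alpha S&I+\alpha^2SS^{\mathsf T}/\epsilon\end{pmatrix},\qquad H=\frac1\epsilon\begin{pmatrix}4\alpha I&hW\\0&0\end{pmatrix}\mathsf m^{-1}.
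$$
Take $e^s(i,u)=-4\alpha us$ for leaders and $e^s(j,u)=-\alpha u\beta_j$ for relays. The matrix $G$ is positive definite because the Schur complement of its upper left block is $I/m$. Finally, choose $L\ge\max D/\epsilon$.

Group $i$ consists of the $L$ classes of leader type $i$. As $h\to0$, the passive mass tends to $\eta/2$ in both scenarios. The conditions on the masses in Lemma 2 and Theorem 3 therefore hold for small $h$.

Write $p$ for the leaders' part of a profile and $q$ for the relays' part. We have
$$
G\mathsf m=\begin{pmatrix}0&0\\-\alpha S&0\end{pmatrix}+O(\epsilon).
$$
Comparing (D.1) with (2) gives
$$
\begin{array}{llll}
\text{leader }(i,l):&a=O(\epsilon),&\kappa=4\alpha+O(\epsilon),&g=4\alpha\bar p_i+h(W\bar q)_i+O(\epsilon),\\[2pt]
\text{relay }(j,l):&a=\alpha(S\bar p+\beta)_j+O(\epsilon),\quad&\kappa=O(\epsilon),&g=O(\epsilon).
\end{array}\tag{D.3}
$$
Each error term is an affine function of the profile whose size and Lipschitz constant are $O(\epsilon)$. The part of (D.1) of order $1/\epsilon$ depends on neither $u$ nor $s$. It belongs to $\bar c$ and does not enter (3). The passive class always plays $0$.

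**Step 2: Uniqueness and FPI.** Let $\varrho=16\alpha\bar\tau/(1+16\alpha\bar\tau)<1$. For leaders and $\tau\le\bar\tau$, Lemma 1 gives $|\partial_g\mathcal R|\le\varrho/(4\alpha)+O(\epsilon)$.

Take two profiles whose leader parts differ by $\xi$ and whose relay parts differ by $\xi'$ in sup norm. By Lemma 1 and (D.3), their images under the map $\Phi_z$ of (A.2) differ by at most
$$
\varrho\,\xi+O(h)(\xi+\xi')\quad\text{for leaders},\qquad\|S\|\,\xi+O(h)(\xi+\xi')\quad\text{for relays}.
$$
In the norm $\max\{\xi,\ \xi'/(2\|S\|+1)\}$, the map $\Phi_z$ therefore has Lipschitz constant at most $\max\{\varrho,\frac12\}+O(h)$. For small $h$ it is a contraction, uniformly in $z$ and $\tau\le\bar\tau$. Hence every step of (3) has exactly one solution.

By the bound on $\partial_z\mathcal R$, the fixed point $p^n$ is Lipschitz in $z^{n-1}$, uniformly in $\tau$. Since $v$ is Lipschitz, the map $z^{n-1}\mapsto z^n$ is $(1+\Gamma\tau)$-Lipschitz for some constant $\Gamma$. Iterating, and enlarging $\Gamma$, gives the Lipschitz bound in i).

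Let $y^{n}[r]$ be the full profile for $n$ remaining days in round $r$ of FPI. The computation in Appendix A, with the flows frozen, gives $z^0[r+1]=\lambda\mathbf 1$ and
$$
y^n[r+1]=\Phi_{z^{n-1}[r+1]}\big(y^n[r]\big),
$$
$$
z_i^n[r+1]=z_i^{n-1}[r+1]+\tau\big(g_i(y^n[r])-\kappa_i(y^n[r])\,y_i^n[r+1]\big).
$$
Suppose that $z^{n-1}[r]\to z^{n-1}$. The distance $e_r$ from $y^n[r]$ to the equilibrium profile then satisfies $e_{r+1}\le\varrho'e_r+o(1)$ with $\varrho'<1$. Thus $e_r\to0$ and $z^n[r]\to z^n$. Induction on $n$ proves that FPI converges, which completes i).

**Step 3: The motion.** The costs (D.1) are invariant under permutations of the classes within a type. By uniqueness and induction on $n$, these classes share their values in (3). Let $\mathbf p^n$ and $\mathbf z^n$ be the leaders' values, and let $\mathbf q^n$ be the relays' profile. From (3) and (D.3),
$$
\mathbf p^n=\psi(\mathbf z^n)+O(\epsilon),\qquad\mathbf q^n=\tanh(S\mathbf p^n+\beta)+O(\epsilon).
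$$
In a leader's increment $g-\kappa p$, the two terms $4\alpha\mathbf p_i^n$ cancel. Since $\epsilon=h^2$,
$$
\mathbf z^n-\mathbf z^{n-1}=\tau\big(hW\mathbf q^n+O(\epsilon)\big)=h\tau\big(F(\psi(\mathbf z^n))+O(h)\big).
$$
The map $F\circ\psi$ is bounded and Lipschitz on $\mathbb R^d$. Every step is therefore $O(h)$, and we may replace $\mathbf z^n$ by $\mathbf z^{n-1}$ on the right side. Together with (D.2), this proves ii) for small $h$. ∎

## Appendix E: Proof of Theorem 4

**Step 1: A field with a horseshoe.** On $\mathbb R^4$ use the coordinates
$$
x=\mathbf z_1,\qquad y=\mathbf z_2,\qquad\rho e^{2\pi\mathrm i\vartheta}=(1+\mathbf z_3-\mathbf z_1)+\mathrm i(\mathbf z_4-\mathbf z_1).
$$
The initial point $\lambda\mathbf 1$ has $x=y=\lambda$, $\rho=1$ and $\vartheta=0$.

Let $f(x)=12|x|-18$. Let $\chi_1,\chi_2\ge0$ be smooth and $1$-periodic, with unit integral over a period, supported modulo $1$ in $(0.99,0.995)$ and $(0.995,1)$ respectively. For $\frac12\le\rho\le\frac32$, define $X$ by
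$$
\dot\rho=1-\rho,\qquad\dot\vartheta=1,\qquad(\dot x,\dot y)=\chi_1(\vartheta)\,\big(0,-f(x)\big)+\tfrac\pi2\chi_2(\vartheta)\,(-y,x).
$$
Extend it to a locally Lipschitz field on $\mathbb R^4$ by a cutoff in $\rho$.

Starting from an integer phase, $(x,y)$ is constant for time $0.99$. It is then sheared and rotated by a quarter turn, and at time $1$ it equals $(f(x)-y,\,x)$.

Let
$$
\mathcal B=\{|x|\le2,\ |y|\le3,\ |\rho-1|\le\tfrac14,\ \vartheta\in\mathbb Z\}.
$$
Let $\mathcal K\subset\{\frac12\le\rho\le\frac32\}$ be a compact neighborhood of all trajectories of duration $2$ that start in $\mathcal B$. Apply Theorem 3 with a small $\eta\le10^{-3}$, fixed in Step 2. Then $B\ge1000$, and group 1 has mass at least $\frac15$.

**Step 2: One period.** Let $Z_\lambda(\sigma)$ be the piecewise linear path with $Z_\lambda(n/B)=\mathbf z^n$. It is continuous in $(\lambda,\sigma)$ by Theorem 3 i). By Theorem 3 ii), $\dot Z_\lambda=X(Z_\lambda)+O(\eta)$ almost everywhere while $Z_\lambda$ is more than $\eta$ from the complement of $\mathcal K$. Here the constants depend only on $X$ and $\mathcal K$.

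Suppose that $Z_\lambda(\sigma')\in\mathcal B$, with first coordinates $(x',y')$. By Grönwall's inequality, on $[\sigma',\sigma'+2]$ the path stays within $O(\eta)$ of the exact trajectory, and $\dot\vartheta=1+O(\eta)$. Fix $\eta$ small enough that the following hold.

- (a) The phase increases strictly and reaches the next integer at a time $\sigma''$ with $|\sigma''-\sigma'-1|\le0.01$.
- (b) On $[\sigma',\sigma'+0.99]$, we have $|x-x'|\le0.01$.
- (c) At time $\sigma''$, we have $|\rho-1|\le\frac14$ and $\|(x,y)-(f(x')-y',\,x')\|\le1$.

**Step 3: Proof of i).** Let $\sigma_k(\lambda)$ be the first time the lifted phase reaches $k$, and let $x_k(\lambda)$ be the value of $x$ at that time. We construct nested compact intervals $I_k$ such that $\sigma_k$ is defined and continuous on $I_k$, $Z_\lambda(\sigma_k)\in\mathcal B$ for $\lambda\in I_k$, and $x_k(I_k)=[-2,2]$. Start with $I_0=[-2,2]$.

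Given $I_{k-1}$, choose a compact subinterval $I'$ that $x_{k-1}$ maps onto $\omega_k[1,2]$. By (a), $\sigma_k$ is defined and continuous on $I'$. By (c), at time $\sigma_k$ we have $|y|\le3$ and $|\rho-1|\le\frac14$. Also by (c),
$$
x_k\le-6+3+1=-2\ \text{ where }|x_{k-1}|=1,\qquad x_k\ge6-3-1=2\ \text{ where }|x_{k-1}|=2.
$$
Some compact subinterval $I_k\subset I'$ is therefore mapped by $x_k$ onto $[-2,2]$. This completes the induction.

Take $\lambda\in\bigcap_kI_k$ and set $n_k=B\sigma_k(\lambda)$. The prior $w=1/(1+e^{-2\lambda})$ lies in $[0.01,0.99]$. By (a) and (b), $\omega_k\mathbf z_1^n\ge0.99$ for all integers $n\in[n_{k-1},n_k-B/50]$. Since $\psi(0.99)>0.995$, Theorem 3 ii) gives $\omega_k\mathbf p_1^n\ge0.99$ for such $n\ge1$.

**Step 4: Proof of ii).** Let $K=\lfloor N/(3B)\rfloor$. The claim is trivial if $K=0$, so assume $K\ge1$. To each word $r\in\{1,2\}^K$, associate the sign sequence that starts with $+$ and consists of alternating runs of lengths $r_1,\dots,r_K,1,1,\dots$. Choose a prior for it by i).

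Let $t_j$ be the value of $n_k$ at the end of the $j$th run, with $t_0=0$. For $j\le K$,
$$
|t_j-t_{j-1}-r_jB|\le B/50,\qquad t_j+B/10\le N.
$$

Suppose that two words $r$ and $r'$ give $N$-day equilibria at distance less than $0.99$. Then no $n\le N$ has $\mathbf p_1^n\ge0.99$ in one equilibrium and $\mathbf p_1^n\le-0.99$ in the other.

We claim that $|t_j-t_j'|\le B/10$ for all $j\le K$. At a first failure, say $t_j'>t_j+B/10$, the interval $(t_j,t_j+B/10)$ lies in run $j+1$ of the first sequence and in run $j$ of the second. These runs have opposite signs. For each sequence, i) applies on the whole interval except at most one stretch of length $B/50$. Since $B\ge1000$, some integer in the interval avoids both stretches, a contradiction.

It follows that $|r_j-r_j'|B\le B/5+B/25<B$ for every $j$, so $r=r'$. The $2^K$ words therefore give equilibria at pairwise distance at least $0.99$. ∎
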